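# Routing Without Discarding: A Regret Trichotomy for FIFO Queueing Networks with Unknown Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study routing in a bipartite network of job dispatchers and parallel servers. Each job completed by a known horizon $T$ yields a utility whose unknown mean depends on its dispatcher and its server. Fu and Modiano gave a polylogarithmic guarantee for this problem under two gap conditions, using a policy that also prioritizes and discards jobs. We show that polylogarithmic regret is impossible once the servers are first-in-first-out (FIFO) and every job must be routed, even though the clairvoyant benchmark obeys the same restrictions. With two dispatchers, three servers, known deterministic traffic and constant gaps, the worst-case regret is $\Omega(T^{2/3})$. On one fixed instance with constant gaps and random service, the regret is $\Omega(\sqrt T)$ even if all parameters are known.

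We then find the minimax regret exponent of this routing-only problem on every connected network. The worst case is over instances bounded by a sufficiently large constant, with nonnegative mean utilities, service rates at least one, and arrival rates that may vanish or overload the network. Call a server private if only one dispatcher can use it. With one server, the minimax regret is zero. With more, it is of order $\sqrt T$, up to a factor $\sqrt{\log T}$, if every dispatcher has a private server or if there are exactly two servers and one is private. On every other network it is $\Theta(T^{2/3})$. We also show that the benchmark is NP-hard to compute when the network is part of the input.

## 1 INTRODUCTION

Consider dispatchers that forward arriving jobs to compatible servers, where the jobs wait in queues. A completed job earns a random utility, and the controller wants to earn as much as possible by time $T$ without knowing the arrival rates, service rates or mean utilities. Fu and Modiano [1] approached this problem through a static linear program. Under two gap conditions, their policy comes within $O(\log^5T\log\log T)$ of $T$ times the value of that program. They proved that static routing can lose $\Omega(\sqrt T)$ however the servers schedule, and they asked whether lower bounds stronger than $\Omega(\log T)$ hold for general policies.

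Their policy does more than route. It installs a priority rule at each server, and it discards jobs. A load balancer in front of servers that it does not operate may be able to do neither. We ask whether their result extends to this *routing-only* problem, in which routing is arbitrary but service is FIFO and nothing is dropped. It does not, and we determine the worst-case rate that replaces it.

The obstacle is the following. Once a FIFO server has received all the jobs it can finish by time $T$, further jobs take none of its capacity. A router can therefore acquire the ability to discard by flooding a server early. Whether this pays can depend on the utility of a link that is worth using only after the flood. Sampling that link earlier costs a constant per job, and the decision to flood cannot wait. The controller has to buy information before an irreversible choice, and the price is $T^{2/3}$.

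We make three contributions. First, we prove the $\Omega(T^{2/3})$ and $\Omega(\sqrt T)$ bounds described above, on instances that satisfy both conditions of [1]. Second, we classify all connected networks by their routing-only minimax regret over bounded instances with arbitrary load, and give matching policies. Third, we show that the routing-only benchmark is NP-hard to compute. Along the way, we correct the linear programming bound of [1], which needs inequality constraints in place of equalities.

Section 2 defines the problem and Section 3 collects preliminaries. Section 4 states the classification and discusses earlier work. Sections 5, 6 and 7 present the lower bounds, the policies and the hardness result, and Section 8 concludes. The appendices contain the remaining proofs.

## 2 MODEL AND PROBLEM FORMULATION

The network is a connected bipartite graph $\mathcal G$ with $N\ge1$ dispatchers and $M\ge1$ servers. Its edges $e=(n,m)$ are called links. In slot $t=1,\dots,T$, dispatcher $n$ receives $a_n(t)$ jobs and must send each of them to an adjacent server. Jobs that reach a server in the same slot join its queue in order of dispatcher index. Server $m$ then completes the first $c_m(t)$ jobs in its queue, or all of them if there are fewer. Queues start empty.

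Fix a positive integer $C$. An *instance* has the following ingredients.

- The variables $a_n(t),c_m(t)\in\{0,\dots,C\}$ are independent, with means $\lambda_n\in[0,C]$ and $\mu_m\in[1,C]$.
- Each link $e$ has an i.i.d. sequence of utilities with mean $v_e\in[0,C]$, sub-Gaussian with variance proxy one. The sequences are independent of each other and of the traffic. The $k$-th job completed on $e$ reveals the $k$-th term.

A policy knows $\mathcal G$, $C$ and $T$. As in [1], it observes arrivals, offered services and the utilities of completed jobs as they occur. It may randomize.

Let $x_e$ be the number of jobs completed on link $e$ by the end of slot $T$. The utility of a policy $\pi$, the benchmark and the regret are
$$U(\pi)=\mathbb E[v\cdot x],\qquad U^*=\mathbb E\Big[\max_{\text{routings}}v\cdot x\Big],\qquad R(\pi)=U^*-U(\pi).$$
As in [1], the benchmark knows $v$ and the whole sample path of arrivals and services. Here it is also bound by FIFO service and cannot discard. The *minimax regret* $R^*(T)$ is the infimum over policies of the supremum of $R(\pi)$ over instances. Unless stated otherwise, implicit constants depend only on $\mathcal G$ and $C$, and $T$ is sufficiently large.

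## 3 PRELIMINARIES

### 3.1 The Static Linear Program

The program of [1] is
$$\mathcal P:\quad\max_{r\ge0}\ v\cdot r\quad\text{s.t.}\quad\sum_m r_{nm}=\lambda_n,\qquad\sum_n r_{nm}\le\mu_m .$$
We write $\mathcal P_\le$ for its relaxation with $\sum_m r_{nm}\le\lambda_n$.

Condition 1 of [1] requires the best extreme point to beat all others by a constant $\Delta_1$. Condition 2 holds if that extreme point is nondegenerate and all nonzero variables of all basic solutions have absolute value at least a constant $\Delta_2$. The constraint matrix is totally unimodular, so integer rates meet the last requirement with $\Delta_2=1$.

**Example 1.** There are two dispatchers, $j$ and $f$, indexed in that order, and two servers, $h$ and $p$. Dispatcher $j$ receives one job per slot and can use only $h$. Dispatcher $f$ receives five jobs per slot and can use both servers. The servers offer $c_h\equiv3$ and $c_p\equiv6$, and $(v_{jh},v_{fh},v_{fp})=(1,5,3)$.

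Here $\mathcal P$ has two extreme points, with $r_{fh}=2$ and $r_{fh}=0$. Their values are 20 and 16, and the first is nondegenerate. Thus both conditions hold.

**Proposition 1.** *In Example 1, $OPT(\mathcal P)=20$, but routing alone can earn $20.5T-O(1)$, and routing with priority scheduling can earn $21T$. Any policy that completes $T-o(T)$ jobs of $j$ in expectation earns at most $20T+o(T)$.*

*Proof.* Send the jobs of $f$ to $h$ for $\lfloor T/2\rfloor$ slots and to $p$ afterwards. The arrivals of the first phase are all completed and earn 26 per slot. The later ones earn at least 15 per slot. With priorities, send three jobs of $f$ to $h$ and two to $p$ in every slot, and let $h$ serve $f$ first. This earns 21 per slot. Finally, $x_{fh}+x_{fp}\le5T$ and $x_{jh}+x_{fh}\le3T$ give $v\cdot x\le21T-x_{jh}$. ∎

Hence the bound $U(\pi^*)\le T\cdot OPT(\mathcal P)$ in [1, Proposition 1] fails as stated. In Example 1 the policy of [1] gives the jobs of $j$ priority under either extreme point, so its regret against the optimal dynamic policy is linear.

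The repair is simple. Under every policy $\mathbb E[x]/T$ is feasible for $\mathcal P_\le$, so $T\cdot OPT(\mathcal P_\le)$ is a valid bound. Moreover, $\mathcal P_\le$ is just $\mathcal P$ for the network in which each dispatcher has an extra server with zero utility and ample capacity. The method of [1] can be run on that network, with the two conditions imposed there. However, using an extra server means discarding a job or starving it. The rest of this paper shows what happens when neither is allowed.

### 3.2 Structure of FIFO Service

Let $A_e(t)$ count the jobs sent on link $e$ in slots $1,\dots,t$. Let $A_m(t)$, $S_m(t)$ and $D_m(t)$ be the cumulative input, offered service and completions of server $m$. Unrolling $D_m(t)=\min\{A_m(t),D_m(t-1)+c_m(t)\}$ gives
$$D_m(t)=\min_{0\le s\le t}\{A_m(s)+S_m(t)-S_m(s)\}.\tag{1}$$

The *closing slot* $\tau_m$ is the largest $t\in\{0,\dots,T\}$ such that every job sent to $m$ by slot $t$ is completed by slot $T$. Under FIFO, no job sent after slot $\tau_m+1$ is completed. Thus, for every link $e$ into $m$,
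$$A_e(\tau_m)\le x_e\le A_e(\tau_m)+C.\tag{2}$$

**Lemma 1.** *Suppose that in two runs of the network, each $A_e(t)$ and each $S_m(t)$ differs by at most $\eta$. Then each $x_e$ differs by $O(\eta+1)$.*

*Proof.* Fix a server, drop its index, and mark the second run with primes. By (1), $|D(T)-D'(T)|\le(N+2)\eta$. Summing (2) over links gives $|A(\tau)-A'(\tau')|=O(\eta+1)$, and hence $|A(\tau)-A(\tau')|=O(\eta+1)$. Every $A_e$ is nondecreasing, so $|A_e(\tau)-A_e(\tau')|\le|A(\tau)-A(\tau')|$. Replace $A_e(\tau')$ by $A_e'(\tau')$ and apply (2). ∎

### 3.3 Conditions on the Network

A server is *private* if it has exactly one neighbor.

**Definition 1.** The network is *trivial* if $M=1$. It is *easy* if $M\ge2$ and at least one of the following holds:

- (E1) every dispatcher is adjacent to a private server;
- (E2) $M=2$ and one of the servers is private.

All other networks are *hard*.

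For example, every complete bipartite network with $N,M\ge2$ is hard.

**Proposition 2.** *A hard network contains one of the following:*

- *(H1) a dispatcher with at least two servers, none of them private;*
- *(H2) a server $h$ adjacent to a dispatcher $j$ of degree one and to a dispatcher $f$ with two further servers $p,p'$;*
- *(H3) a server $h$ adjacent to a dispatcher $j$ of degree one and to two further dispatchers $f,f'$, which have private servers $p,p'$ respectively.*

*Proof.* Suppose (H1) fails, so every dispatcher of degree at least two has a private server. Since (E1) fails, some dispatcher $j$ has none, and so it has a single server $h$. By connectivity, $h$ has a neighbor $f$ of degree at least two. If $h$ has two such neighbors, (H3) holds. If $f$ has degree at least three, (H2) holds. Otherwise $h$ and the private server of $f$ are the only servers, which is the excluded case (E2). ∎

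## 4 OVERVIEW AND DISCUSSION OF RESULTS

### 4.1 Overview of Results

**Theorem 1.** *Let $\mathcal G$ be connected and $C\ge64M$. The minimax regret of the routing-only problem of Section 2 satisfies:*

1. *$R^*(T)=0$ if $\mathcal G$ is trivial;*
2. *$R^*(T)=\Omega(\sqrt T)$ and $R^*(T)=O(\sqrt{T\log T})$ if $\mathcal G$ is easy;*
3. *$R^*(T)=\Theta(T^{2/3})$ if $\mathcal G$ is hard.*

A trivial network has only one routing, which proves the first statement. Any other network has a dispatcher with at least two servers. Give that dispatcher one job per slot, switch off the others, and set every $c_m\equiv1$. This is a stochastic bandit with at least two arms, whose minimax regret for unit-variance Gaussian rewards with means in $[0,1]$ is $\Omega(\sqrt T)$ [15, Theorem 15.2].

The remaining bounds are Theorems 2, 4 and 5. Corollary 1 and Theorem 3 show that the gap conditions of [1] do not restore polylogarithmic regret.

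### 4.2 Discussion

*4.2.1 Learning Utilities in Queueing Networks.* The closest works are [1] and van Kempen et al. [2]. The latter prove an $\Omega(\log T)$ lower bound for a class of stable policies, and an $O(\log^{2\beta}T)$ upper bound for every $\beta>1$. In their model, waiting jobs can be reassigned. Related models are studied in [3, 4, 5]. For unrestricted routing with linear utilities, the lower bounds that we know of are those of ordinary bandits: $\Omega(\log T)$ with gaps and $\Omega(\sqrt T)$ without.

Our bounds exceed these for a different control set. They do not determine the best power of $\log T$ when priorities or discarding are available. They also use the objective of [1], which does not charge for unfinished jobs, and they do not apply to a benchmark that must keep its queues stable as in [2].

The observation that a source can capture a FIFO server by flooding it goes back at least to Nagle [6]. Bansak et al. [7] use the benchmark's foreknowledge of service to prove a lower bound in a model with congestion penalties. Theorem 3 uses the same advantage, but Theorem 2 does not.

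*4.2.2 Online Learning with Costly Information.* The rate $T^{2/3}$ and the testing argument behind it come from partial monitoring [8]. Classifications by regret exponent are known for partial monitoring [9] and feedback graphs [10]. The same exponent arises for adversarial bandits with switching costs [11]. Our problem is stochastic, has no switching cost, and reveals the utility of every completed job. The new points are that FIFO dynamics alone make information costly, and that we identify the graphs on which they do.

*4.2.3 Bandits with Resource Constraints.* Algorithm 2 adapts the optimistic linear program for bandits with knapsacks [12, 13], with a private server in the role of the null action. Algorithm 3 combines the reward-per-resource ratio of [12] with successive elimination, which tolerates delayed feedback well [14].

## 5 THE LOWER BOUNDS

### 5.1 The Cost of Unknown Utilities

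**Theorem 2.** *Let $\mathcal G$ be hard and $C\ge64M$. For every large $T$, there are two instances such that every routing-only policy has regret $\Omega(T^{2/3})$ on one of them. They have the same deterministic arrivals and services, and differ only in the mean utility of one link.*

We outline the constructions here and give the proof in **Appendix A**. In case (H1), a heavy stream of poor jobs forces the router to sacrifice a server. The two best candidates are almost tied, and a partial sacrifice of the first is pure loss. These instances are overloaded. In cases (H2) and (H3), flooding $h$ is almost tied with never flooding it, and the tie is broken by a link that is useful only after $h$ closes. In every case, resolving a difference of $T^{-1/3}$ takes about $T^{2/3}$ costly samples, while a wrong choice loses about $T\cdot T^{-1/3}$.

The smallest case of (H2) lies within the assumptions of [1].

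**Corollary 1.** *Let dispatcher $j$ be adjacent to $h$, and dispatcher $f$ to $h,p,p'$. Take deterministic traffic and unit-variance Gaussian utilities with*
$$(\lambda_j,\lambda_f)=(1,5),\qquad(\mu_h,\mu_p,\mu_{p'})=(3,4,6),$$
$$(v_{jh},v_{fh},v_{fp},v_{fp'})=(1,\ 5,\ 3,\ 2\pm T^{-1/3}).$$
*For large $T$ and either sign, both $\mathcal P$ and $\mathcal P_\le$ satisfy Conditions 1 and 2 with $\Delta_1\ge2/3$ and $\Delta_2=1$. Yet every routing-only policy has regret $\Omega(T^{2/3})$ for one of the signs.*

### 5.2 The Cost of Random Service

The instances above depend on $T$, although their gaps stay bounded away from zero. The next instance is fixed.

**Theorem 3.** *In Example 1, let $c_h(t)$ be uniform on $\{2,4\}$, and take any fixed nonnegative mean utilities with $v_{fp}>0$ and $v_{fh}>v_{fp}+v_{jh}$. Then $\mathcal P$ satisfies Conditions 1 and 2. Every routing-only policy has regret $\Omega(\sqrt T)$, even if it knows all the distributions. The constant depends on the utilities.*

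The right size of the flood is determined by the total service that $h$ will offer, but the flood must end while much of that service is still unknown. The proof is in **Appendix B**. The network satisfies (E2), so Theorem 5 shows that the bound is tight up to a factor $\sqrt{\log T}$.

## 6 THE MATCHING POLICIES

Throughout, $\hat\lambda_n$, $\hat\mu_m$ and $\hat v_e$ are the empirical means from earlier slots, projected onto $[0,C]$, $[1,C]$ and $[0,C]$. Without data, they are arbitrary points of those intervals.

### 6.1 General Networks

A *list* $\sigma$ specifies an adjacent server $\sigma_n(k)$ for the $k$-th job of each dispatcher $n$, for all $k\le CT$. Let $x(\sigma,\omega)$ be its completion vector on a sample path $\omega$ of arrivals and services. On a given path, every routing agrees with some list.

**Algorithm 1 (Explore, then imitate).**

1. For $L=\lceil T^{2/3}\rceil$ slots, send each job to a uniformly random adjacent server. Then freeze the estimates.
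2. Let $\hat\omega$ be the path with cumulative arrivals $\lfloor\hat\lambda_nt\rfloor$ and cumulative services $\lfloor\hat\mu_mt\rfloor$. Find a list $\hat\sigma$ that maximizes $\hat v\cdot x(\sigma,\hat\omega)$.
3. From then on, send the $k$-th job of dispatcher $n$, counted from slot 1, to $\hat\sigma_n(k)$.

**Theorem 4.** *On every network and every instance of Section 2, Algorithm 1 has regret $O(T^{2/3})$.*

The proof, in **Appendix C**, uses Lemma 1 to transfer lists between the true and estimated paths. Step 2 is an exhaustive search. Section 7 shows that an efficient substitute for all networks is unlikely.

### 6.2 Easy Networks

Let $w_k=K_0\sqrt{\ln T/k}$ and $w_0=\infty$, where $K_0$ is a sufficiently large constant. Let $k_e(t)$ be the number of jobs completed on $e$ before slot $t$.

**Algorithm 2 (for (E1)).** In each slot $t$:

1. Set $\bar\lambda_n=\hat\lambda_n+w_t$, $\underline\mu_m=(\hat\mu_m-w_t)^+$ and $\bar v_e=\min\{C,\hat v_e+w_{k_e(t)}\}$.
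2. Let $r(t)$ solve $\mathcal P_\le$ with parameters $(\bar\lambda,\underline\mu,\bar v)$.
3. Send each job of $n$ to $m$ with probability $r_{nm}(t)/\bar\lambda_n$, and call such a job *planned*. With the remaining probability, send it to a private server of $n$.

Under (E2), one dispatcher $f$ is adjacent to a private server $p$ and to the other server $h$. Every other dispatcher $j$ is adjacent only to $h$. Let $\lambda_0=\sum_{j\ne f}\lambda_j$. For a fraction $q\in[0,1]$ of the jobs of $f$ sent to $h$, define
$$\rho_{jh}(q)=\lambda_j,\qquad\rho_{fh}(q)=\lambda_fq,\qquad\rho_{fp}(q)=\min\{\mu_p,\lambda_f(1-q)\},$$
$$F=v_{fp}\rho_{fp}(0),\qquad g(q)=v\cdot\rho(q)-F,$$
$$z(q)=\max\Big\{1,\frac{\lambda_0+\lambda_fq}{\mu_h}\Big\},\qquad W(q)=\frac{g(q)}{z(q)}.$$
One slot at fraction $q$ earns $g(q)$ more than using $p$ alone, and it consumes $z(q)$ slots of the time of $h$. Let $\hat W_t$ and $\hat z_t$ be these functions computed from the estimates at slot $t$. Let $K_1$ be a constant that is sufficiently large given $K_0$.

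**Algorithm 3 (for (E2)).** Start with $J_1=[0,1]$. In each slot $t$:

1. Let $q_t$ be the midpoint of $J_t$. Send each job of $f$ to $h$ with probability $q_t$, and otherwise to $p$.
2. Let $J_{t+1}$ be the convex hull of $\{q\in J_t:\hat W_t(q)\ge\max_{J_t}\hat W_t-K_1w_t\}$.
3. If $\sum_{s\le t}\hat z_s(q_s)\ge T$, stop updating and use $q_s=0$ in all later slots.

**Theorem 5.** *On every instance of Section 2, Algorithm 2 under (E1) and Algorithm 3 under (E2) have regret $O(\sqrt{T\log T})$.*

Under (E1), private servers absorb unwanted jobs, so no shared server needs to be flooded. Under (E2), flooding may be needed. However, a link affects the comparison of two surviving fractions only in proportion to the rate at which their midpoint samples it, so the necessary information comes without extra cost. The proof is in **Appendix D**.

## 7 COMPUTATIONAL HARDNESS

One might hope to describe the routing-only benchmark by a better linear program. Under standard complexity assumptions, no efficiently solvable program does so.

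**Theorem 6.** *When the network is part of the input, computing $U^*$ is NP-hard. This holds for deterministic (overloaded) traffic, utilities in $\{0,1\}$ and numbers written in unary. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no routing-only policy with running time $\mathrm{poly}(N,M,C,T)$ has regret at most $\mathrm{poly}(N,M,C)\,T^{1-\gamma}$ on all networks and instances, for any fixed $\gamma>0$.*

The proof, in **Appendix E**, shows that choosing the order in which to flood the servers encodes min-sum vertex cover.

## 8 CONCLUSION

Fu and Modiano showed that dynamic scheduling cannot make up for static routing. We have shown that, without discarding, dynamic routing cannot make up for FIFO scheduling. The gap conditions no longer give polylogarithmic regret, and the compatibility graph alone decides whether the minimax regret is zero, about $\sqrt T$, or of order $T^{2/3}$.

Two questions remain. Our construction for (H1) is overloaded, and we have not classified the networks when only stabilizable arrival rates are allowed. We also do not know whether a single policy attains $\tilde O(\sqrt T)$ regret, with an instance-dependent constant, on every fixed instance of a hard network.

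## A PROOFS OF THEOREM 2 AND COROLLARY 1

Put $\varepsilon=T^{-1/3}\le1/3$ and $L=T^{2/3}$, so that $\varepsilon T=L$ and $\varepsilon^2L=1$. All traffic in this appendix is deterministic, and all utilities are Gaussian with variance one. Unmentioned dispatchers have rate 0, unmentioned servers have rate 1, and unmentioned links have mean utility 0. The *shortfall* of a routing is $U^*-v\cdot x\ge0$.

**Lemma 2.** *Let a plus instance and a minus instance differ only in $v_e$, by $2\varepsilon$. Suppose there are a constant $c>0$, a slot $t_0$ and a set $\mathcal A$ of routings of the first $t_0$ slots such that:*

1. *each member of $\mathcal A$ completes at most $L$ jobs on $e$ by slot $t_0$;*
2. *each routing that begins with a member of $\mathcal A$ has shortfall at least $cL$ in the plus instance;*
3. *each other routing has shortfall at least $cL$ in the minus instance.*

*Then every policy has regret at least $cL\exp(-2)/4$ on one of the instances.*

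*Proof.* Draw the policy's random seed and all utility sequences in advance. Let $E$ be the event that its first $t_0$ slots form a member of $\mathcal A$. Consider a second run in which the observations on $e$ after the first $\lfloor L\rfloor$ are replaced by zero. The runs agree until more than $L$ jobs have been completed on $e$. By the first hypothesis, $E$ therefore occurs in one run exactly when it occurs in the other.

Hence $E$ depends only on the seed, the sequences of the other links, and $\lfloor L\rfloor$ observations on $e$. The relative entropy between the two laws of these data is $\lfloor L\rfloor(2\varepsilon)^2/2\le2$. The Bretagnolle–Huber inequality [15, Theorem 14.2] states that $P(E)+Q(E^c)\ge\frac12\exp(-\mathrm{KL}(P,Q))$. So the two regrets sum to at least $cL\exp(-2)/2$. ∎

By Proposition 2, it remains to construct such a pair in each of three cases.

### A.1 Case (H1)

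Let $j$ be adjacent to servers $1,\dots,d$, with $d\ge2$ and none private. For each $i\le d$, choose a neighbor $n(i)\ne j$ of server $i$, and call the link $(n(i),i)$ *designated*. Set
$$\mu_1=1,\qquad\mu_2=\dots=\mu_d=4,\qquad\Gamma=\sum_{i\le d}\mu_i,\qquad\lambda_j=\Lambda:=16(\Gamma+1)\le64M .$$
Each dispatcher $n\ne j$ has rate $\sum_{i:n(i)=n}\mu_i$. These rates sum to $\Gamma$ and can exactly fill servers $1,\dots,d$ through designated links.

The designated link into server 1 has mean utility 9, and the other designated links have mean utility 1. The link $e=(j,1)$ has mean utility $9-y$, where $y\in[1,9]$ is chosen below.

Define the *deficit* of a routing as $\ell_y=(9+4(d-1))T-v\cdot x$. It equals $yx_e$ plus a nonnegative term that does not depend on $y$. Let $I$ be the total unused service of servers $1,\dots,d$, and let $Z$ be the number of completed jobs of $j$. At these servers, each unit of service that is not spent on a designated link adds at least 1 to the deficit. Hence
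$$\ell_y\ge I+Z+(y-1)x_e.\tag{3}$$

Put $\theta=4\Lambda/(\Lambda+4)\in[2,4]$. Suppose we send $\mu_i$ jobs per slot on each designated link and all jobs of $j$ to server 2. By (2), this routing has deficit $\theta T+O(1)$ for every $y$.

**Claim.** *If $x_e<T/2$, then $\ell_y\ge\theta T+(y-1)x_e-\Lambda$.*

By (3), it suffices to show $I+Z\ge\theta T-\Lambda$. Let $\tau=\tau_i$ be the smallest closing slot among servers $1,\dots,d$. Every job of $j$ that arrives by slot $\tau$ is completed, so $Z\ge\Lambda\tau$. If $\tau\ge4T/\Lambda$, we are done. Otherwise $\tau<T$, and some job sent to server $i$ in slot $\tau+1$ is never completed.

Suppose $i=1$. Then server 1 is busy in slots $\tau+1,\dots,T$ with jobs that arrived by slot $\tau+1$. At most $\Gamma(\tau+1)$ of them come from dispatchers other than $j$. So
$$x_e\ge T-\tau-\Gamma(\tau+1)\ge3T/4-\Gamma\ge T/2,$$
a contradiction.

Thus $i\ge2$, and the queue of server $i$ after slot $\tau+1$ exceeds $4(T-\tau-1)$. The total queue of servers $1,\dots,d$ at that time is at most $\Lambda(\tau+1)+I$, because the network receives $\Lambda+\Gamma$ jobs per slot and these servers offer $\Gamma$. Hence $\tau+1\ge(4T-I)/(\Lambda+4)$, and $Z\ge\Lambda\tau\ge\theta T-I-\Lambda$. The claim follows.

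Next let $\psi(y)$ be the least deficit among routings with $x_e\ge T/2$. Filling the designated links and sending all jobs of $j$ to server 1 is such a routing, and its deficit is $yx_e\le yT$. So $\psi(2)\le2T$. Also $\psi(8)\ge4T$, since $\ell_y\ge yx_e$. The function $\psi$ is continuous, so $\psi(y^*)=\theta T$ for some $y^*\in[2,8]$.

Take $y=y^*-\varepsilon$ in the plus instance and $y=y^*+\varepsilon$ in the minus instance. Let $t_0=T$ and $\mathcal A=\{x_e\le L\}$.

- In the plus instance, the minimizer defining $\psi(y^*)$ has deficit at most $\theta T-L/2$. By the claim, members of $\mathcal A$ have deficit at least $\theta T-\Lambda$.
- In the minus instance, the least deficit is at most $\theta T+O(1)$. A routing with $L<x_e<T/2$ has deficit at least $\theta T+L-\Lambda$. A routing with $x_e\ge T/2$ has deficit at least $\psi(y^*)+\varepsilon T/2=\theta T+L/2$.

Lemma 2 applies with $c=1/3$.

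### A.2 Cases (H2) and (H3)

In both cases, set
$$\lambda_j=1,\qquad(\mu_h,\mu_p,\mu_{p'})=(3,4,6),\qquad(v_{jh},v_{fh},v_{fp})=(1,5,3).$$

- In case (H2), set $\lambda_f=5$ and $e=(f,p')$.
- In case (H3), set $\lambda_f=4$, $\lambda_{f'}=1$, $v_{f'h}=5$ and $e=(f',p')$.

Let $v_e=2+\delta$, with $\delta=\varepsilon$ in the plus instance and $\delta=-\varepsilon$ in the minus instance. Call the five jobs per slot that do not come from $j$ *flexible*.

Two routings bound $U^*$ from below. The first sends two flexible jobs per slot to $h$, including that of $f'$ in case (H3), and three to $p$. It earns $20T$. The second sends all flexible jobs to $h$ for $t_0=\lfloor T/2\rfloor$ slots, and afterwards sends four per slot to $p$ and one on $e$. It earns at least $26t_0+(14+\delta)(T-t_0)$. Therefore
$$U^*\ge20T+\max\{0,\delta\}\,T/2-O(1).\tag{4}$$

Now take any routing, and let $\tau$ be the closing slot of $h$. For $s\le t_0$, server $h$ receives at most $6(t_0-s)\le3(T-s)$ jobs in slots $s+1,\dots,t_0$. By (1), $D_h(T)\ge A_h(t_0)$, so $\tau\ge t_0$.

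Let $Y(t)$ count the flexible jobs sent to $h$ by slot $t$. Put $I=3T-\tau-Y(\tau)$, which is nonnegative because $h$ completes at most $3T$ jobs. We split the utility into three parts.

- By (2), server $h$ earns at most $\tau+5Y(\tau)+O(1)$.
- Flexible jobs that arrive by slot $\tau$ earn at most $3(5\tau-Y(\tau))-(1-\delta)A_e(\tau)$ at other servers.
- Later flexible jobs earn at most $(14+\delta)(T-\tau)$ at other servers. Indeed, at most $4(T-\tau)$ of them are completed at $p$, and each of the rest earns at most $2+\delta$.

Adding these bounds gives
$$v\cdot x\le20T+\delta(T-\tau)-2I-(1-\delta)A_e(\tau)+O(1).\tag{5}$$

Let $\mathcal A=\{A_e(t_0)\le L\text{ and }Y(t_0)\le9T/4\}$. The first hypothesis of Lemma 2 holds.

For a routing that begins in $\mathcal A$, we have $Y(\tau)\le9T/4+5(\tau-t_0)$, and hence $I\ge T/4-6(\tau-t_0)$. By (4) and (5), its shortfall in the plus instance is at least
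$$\varepsilon(\tau-t_0)+2I-O(1)\ \ge\ \varepsilon\big(\tau-t_0+I/6\big)-O(1)\ \ge\ L/24-O(1).$$

In the minus instance, every routing has shortfall at least $\varepsilon(T-\tau)+A_e(t_0)-O(1)$. If $A_e(t_0)>L$, this is at least $L-O(1)$. If $Y(t_0)>9T/4$, then $I\ge0$ forces $\tau<3T/4$, and the shortfall is at least $L/4-O(1)$.

Lemma 2 applies with $c=1/25$, which completes the proof of Theorem 2. ∎

### A.3 Proof of Corollary 1

These are the instances of case (H2), so only the conditions need checking. The rates are integers, so all basic solutions are integral.

The extreme points of $\mathcal P$ have $(r_{fh},r_{fp})=(2,3),(1,4),(2,0),(0,4),(0,0)$. Their values are $20$, $18$, $17+3\delta$, $15+\delta$ and $11+5\delta$, so the gap is 2. At the optimum, $r_{jh}$, $r_{fh}$, $r_{fp}$ and the slacks of $p$ and $p'$ are positive. These are $N+M=5$ variables, so the optimum is nondegenerate.

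For $\mathcal P_\le$, let $s_f$ and $s_h$ be the slacks at $f$ and $h$. Then
$$v\cdot r=21-r_{jh}-(1-\delta)r_{fp'}-3s_f-2s_h .$$
The unique optimum has $r_{fh}=3$, $r_{fp}=2$ and positive slacks at $j$, $p$ and $p'$, so it is nondegenerate. By integrality, every other extreme point loses at least $1-\varepsilon\ge2/3$. ∎

## B PROOF OF THEOREM 3

The extreme points are those of Example 1, and their values differ by $2(v_{fh}-v_{fp})>0$. So both conditions hold. Write $S=S_h(T)\in[2T,4T]$ and
$$\kappa_1=\frac{v_{jh}+5(v_{fh}-v_{fp})}6>0,\qquad\kappa_2=\frac{v_{fh}-v_{fp}-v_{jh}}6>0 .$$

The benchmark can send the jobs of $f$ to $h$ for $\lfloor S/6\rfloor$ slots and to $p$ afterwards. By (1), all jobs of the first phase are completed. Hence
$$U^*\ge5v_{fp}T+\kappa_1\mathbb E[S]-6\kappa_1.\tag{6}$$

For an arbitrary policy, define
$$\alpha=S-x_{jh}-x_{fh},\qquad\beta=5x_{jh}-x_{fh},\qquad\gamma=A_{fh}(T)-x_{fh}.$$
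Clearly $\alpha,\gamma\ge0$. Within each slot the job of $j$ joins the queue first, so every job of $f$ completed at $h$ arrived in one of the first $x_{jh}$ slots. Thus $\beta\ge0$. We have
$$x_{jh}=\frac{S-\alpha+\beta}6,\qquad x_{fh}=\frac{5(S-\alpha)-\beta}6,\qquad x_{fp}\le5T-x_{fh}-\gamma .$$
Substituting gives
$$v\cdot x\le5v_{fp}T+\kappa_1S-(\kappa_1\alpha+\kappa_2\beta+v_{fp}\gamma).\tag{7}$$

Let $t_0=\lceil3T/4\rceil$ and $Z=A_{fh}(t_0)$. Then $Z\le x_{fh}+\gamma\le5S/6+\gamma$. For a lower bound on $Z$ there are two cases.

- If $x_{jh}\le t_0$, then $Z\ge x_{fh}\ge5S/6-\alpha-\beta$.
- If $x_{jh}>t_0$, then $x_{fh}\le Z+5(x_{jh}-t_0)$, so $Z\ge5t_0-\beta\ge5S/6-\beta$.

In both cases, $\alpha+\beta+\gamma\ge|Z-5S/6|$.

Given the history up to slot $t_0$, the value of $Z$ is fixed, while $S$ is a constant plus a sum $\xi$ of $\lfloor T/4\rfloor$ independent uniform signs. By symmetry and convexity, $\mathbb E|b+\xi|\ge\mathbb E|\xi|=\Omega(\sqrt T)$ for every constant $b$. So $\mathbb E[\alpha+\beta+\gamma]=\Omega(\sqrt T)$, and (6) and (7) prove the theorem. ∎

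## C PROOF OF THEOREM 4

Let $\omega$ be the true path. Let $\eta_0$ be the largest deviation of any cumulative arrival or service process from its mean, over all $t\le T$. Doob's inequality gives $\mathbb E[\eta_0]=O(\sqrt T)$.

Let $\eta$ be the largest difference between the cumulative processes of $\omega$ and $\hat\omega$. Each rate estimate has mean absolute error $O(L^{-1/2})$, so
$$\mathbb E[\eta]=O(\sqrt T+T/\sqrt L)=O(T^{2/3}).$$

For a fixed list, the cumulative link inputs on $\omega$ and $\hat\omega$ differ by at most $\eta$. The actual routing differs from $\hat\sigma$ on at most $CL$ jobs per dispatcher. Let $\sigma^*$ be the best list on $\omega$, and let $x$ be the actual completion vector. Lemma 1 and the choice of $\hat\sigma$ give
$$\hat v\cdot x(\sigma^*,\omega)\le\hat v\cdot x(\sigma^*,\hat\omega)+O(\eta+1)\le\hat v\cdot x(\hat\sigma,\hat\omega)+O(\eta+1)\le\hat v\cdot x+O(\eta+L).$$
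On $\omega$, at most $\lambda_nT+\eta_0$ jobs are completed on any link of $n$. Therefore
$$R(\pi)\le O(T^{2/3})+2T\sum_{e=(n,m)}\lambda_n\,\mathbb E|\hat v_e-v_e|.\tag{8}$$

Fix $e=(n,m)$ with $\lambda_n>0$, and put $k=\lfloor L/(4NC)\rfloor$. Server $m$ receives at most $L/4$ jobs in the first $k$ slots. Its offered service in slots $k+1,\dots,L$ has mean at least $3L/4$. By FIFO and Chebyshev's inequality, all these jobs are completed by slot $L$, except with probability $O(1/L)$.

The count $A_e(k)$ is a sum of independent variables in $[0,C]$. Its mean is at least $\lambda_nk/M$, and its variance is at most $C$ times its mean. So it is at least half its mean, except with probability $O(1/(\lambda_nL))$.

Exploration ignores the utilities, so the number of samples is independent of their values. It follows that
$$\mathbb E|\hat v_e-v_e|=O\big((\lambda_nL)^{-1/2}+(\lambda_nL)^{-1}\big).$$
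The last term of (8) is thus $O(T/\sqrt L)=O(T^{2/3})$. ∎

## D PROOF OF THEOREM 5

Put $B=\sqrt{T\ln T}$, and note that $\sum_{t\le T}w_t=O(B)$. Both algorithms choose their routing probabilities before seeing the arrivals of the slot. For large $K_0$, the sub-Gaussian and Azuma–Hoeffding inequalities show that the following hold together with probability $1-O(1/T)$.

- In each slot $t$, every rate estimate has error at most $w_t$.
- Every utility estimate based on $k$ samples has error at most $w_k$.
- For every $t$, each cumulative count up to $t$ is within $tw_t$ of the sum of its conditional means. This covers offered service, jobs sent on a link, and planned jobs sent on a link.

We analyze the algorithms on this event. Its complement contributes $O(1)$ to the regret.

### D.1 Networks Satisfying (E1)

Let $\Phi=OPT(\mathcal P_\le)$, attained at $r^*$. By Section 3.1, $U^*\le T\Phi$. The rate of planned jobs on $(n,m)$ in slot $t$ is $\rho_{nm}(t)=r_{nm}(t)\lambda_n/\bar\lambda_n$. Thus
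$$0\le r_{nm}(t)-\rho_{nm}(t)\le2w_t,\qquad\sum_n\rho_{nm}(t)\le\mu_m .$$
The vector with entries $r^*_{nm}\underline\mu_m/\mu_m$ is feasible in step 2, and $\bar v\ge v$. Hence
$$v\cdot\rho(t)\ge\Phi-O(w_t)-\sum_e\rho_e(t)\min\{C,2w_{k_e(t)}\}.\tag{9}$$

Let $P_e(t)=\sum_{s\le t}\rho_e(s)$. We claim that at least $P_e(t)-O(B)$ jobs are completed on $e$ by slot $t$. A server that is not private receives only planned jobs, so its queue is $O(B)$ by (1), and the claim follows. A private server has a single link. The same argument applies to its planned jobs alone, and by (1) additional input can only increase its completions.

Consequently $k_e(t)\ge P_e(t)-B'$ for some $B'=O(B)$. Sum the last term of (9) over $t$. For each link, the slots with $P_e(t)\le2B'$ contribute at most $2CB'$. In the other slots $k_e(t)\ge P_e(t)/2$, so they contribute at most
$$O(\sqrt{\ln T})\sum_{t:P_e(t)>0}\frac{\rho_e(t)}{\sqrt{P_e(t)}}=O\Big(\sqrt{P_e(T)\ln T}\Big)=O(B).$$
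Therefore $v\cdot x\ge\sum_tv\cdot\rho(t)-O(B)\ge T\Phi-O(B)$. ∎

### D.2 Networks Satisfying (E2)

Let $q^*$ maximize $W$, and write $W^*=W(q^*)\ge W(0)\ge0$. We compare both the benchmark and Algorithm 3 with $T(F+W^*)$.

**Step 1: the benchmark.** Take any path and any routing. Let $\eta_0$ be as in Appendix C, and let $\tau$ be the closing slot of $h$. Choose $q\in[0,1]$ with $|A_{fh}(\tau)-\lambda_fq\tau|\le\eta_0$. By (2), each link $e$ into $h$ has $x_e\le\tau\rho_e(q)+O(\eta_0+1)$. Using $s\in\{0,\tau,T\}$ in (1) gives
$$x_{fp}\le\min\big\{\mu_pT,\ \lambda_f(1-q)\tau+(T-\tau)\rho_{fp}(0)\big\}+O(\eta_0).$$
This minimum is at most $\tau\rho_{fp}(q)+(T-\tau)\rho_{fp}(0)$. To see this, use its first term if $\lambda_f(1-q)>\mu_p$ and its second term otherwise. Hence
$$v\cdot x\le TF+\tau g(q)+O(\eta_0+1)\le TF+W^*\tau z(q)+O(\eta_0+1).$$
Since $\tau\le T$ and $A_h(\tau)\le S_h(T)$, we have $\tau z(q)\le T+O(\eta_0)$. So $U^*\le T(F+W^*)+O(\sqrt T)$.

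**Step 2: sample counts.** Let $t^*$ be the slot in which Algorithm 3 stops updating. Since $\hat z_t\ge1$, we have $t^*\le T$. Each $\rho_e$ is nonnegative, monotone and concave. Hence, for $s\le t^*$,
$$\max_{q\in J_s}\rho_e(q)\le2\rho_e(q_s).\tag{10}$$
The intervals are nested, so $\rho_e(q_s)\ge\rho_e(q_t)/2$ whenever $s\le t\le t^*$.

For server $p$, formula (1) gives, for every $t\le T$,
$$D_p(t)\ge\sum_{s\le t}\rho_{fp}(q_s)-O(tw_t).\tag{11}$$

Server $h$ receives at most $(t-1)/2$ jobs in the first $\lfloor(t-1)/(2NC)\rfloor$ slots. It offers at least $(t-1)/2-O(tw_t)$ units of service in the remaining slots before $t$. By FIFO, all but $O(tw_t)$ of those jobs are completed before slot $t$. For every link and every $t\le t^*$, we conclude that
$$k_e(t)\ge\frac{t\rho_e(q_t)}{4NC}-O(tw_t).$$

Thus either $\rho_e(q_t)=O(w_t)$ or $k_e(t)\ge t\rho_e(q_t)/(8NC)$. Use $|\hat v_e-v_e|\le C$ in the first case and $|\hat v_e-v_e|\le w_{k_e(t)}$ in the second. In both cases,
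$$\rho_e(q_t)\,|\hat v_e-v_e|=O(w_t).\tag{12}$$

**Step 3: accuracy of comparisons.** Write $W(q)=\sum_ev_e\varphi_e(q)$. For links into $h$, $\varphi_e=\rho_e/z$, which lies in $[0,\rho_e]$. For the remaining link, $\varphi_{fp}=-d/z$, where
$$d(q)=\rho_{fp}(0)-\rho_{fp}(q)=\big(\lambda_fq-(\lambda_f-\mu_p)^+\big)^+ .$$
The function $d/z$ is nondecreasing. Indeed, where $d>0$ it is the minimum of the nondecreasing functions $d(q)$ and $\mu_hd(q)/(\lambda_0+\lambda_fq)$. Since $z\ge1$ is also nondecreasing, for $q\le q'$ we obtain
$$0\le\frac{d(q')}{z(q')}-\frac{d(q)}{z(q)}\le d(q')-d(q)\le\rho_{fp}(q).$$
With (10), this gives $|\varphi_e(q)-\varphi_e(q')|\le2\rho_e(q_t)$ for every link and all $q,q'\in J_t$.

Each $\varphi_e$ is Lipschitz in the rates, uniformly in $q$, because $\mu_h\ge1$ and $z\ge1$. So $\hat W_t(q)=\sum_e\hat v_e\varphi_e(q)+O(w_t)$. By (12), for all $q,q'\in J_t$,
$$\big|(\hat W_t(q)-\hat W_t(q'))-(W(q)-W(q'))\big|\le K_1w_t.\tag{13}$$
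The derivation used only that the intervals are nested. Its constants therefore do not depend on $K_1$, and we may fix $K_1$ so that (13) holds.

**Step 4: the midpoints are nearly optimal.** By (13) and induction, $q^*$ is never eliminated, and both endpoints of $J_{t+1}$ have $W\ge W^*-2K_1w_t$. Since $z\le NC$, the function $g-W^*z$ is at least $-O(w_t)$ at both endpoints. This function is concave, because $g$ is concave, $z$ is convex and $W^*\ge0$. The same bound therefore holds at the midpoint. As $w_{t-1}\le2w_t$ for $t\ge2$,
$$g(q_t)\ge W^*z(q_t)-O(w_t)\qquad\text{for all }t\le t^*,\tag{14}$$
where the case $t=1$ follows from boundedness.

**Step 5: the jobs are completed.** The stopping rule and $|\hat z_t-z|=O(w_t)$ give $\big|\sum_{t\le t^*}z(q_t)-T\big|=O(B)$. Since $z\ge1$, for every $s\le t^*$ we have
$$A_h(t^*)-A_h(s)\le\mu_h\sum_{s<t\le t^*}z(q_t)+O(B)\le\mu_h(T-s)+O(B).$$
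By (1), $D_h(T)\ge A_h(t^*)-O(B)$. By FIFO, all but $O(B)$ of the jobs sent to $h$ by slot $t^*$ are completed. Later jobs have nonnegative mean utility. Together with (11) and (14), this gives
$$v\cdot x\ge TF+\sum_{t\le t^*}g(q_t)-O(B)\ge T(F+W^*)-O(B).$$
Comparing with Step 1 proves the theorem. ∎

## E PROOF OF THEOREM 6

In min-sum vertex cover, the input is a graph with $M$ vertices and $k\ge1$ edges. The task is to number the vertices $1,\dots,M$ so as to minimize the sum, over all edges, of the smaller number of the two endpoints. Computing the optimum $\chi\le Mk$ is NP-hard [16].

Create one server of rate 1 for each vertex. For each edge, create a dispatcher of rate 1 and utility 0, adjacent to its two endpoints. Add one dispatcher of rate $\Lambda=10Mk(M+k)$ and utility 1, adjacent to all servers. Traffic and utilities are deterministic, and $C=\Lambda$. Let $T\ge10Mk\Lambda$, and put $\ell^*=MT-U^*$.

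*Lower bound on $\ell^*$.* Given a routing, number the servers so that $\tau_1\le\dots\le\tau_M$. If $\tau_i<T$, each of the first $i$ servers has received at least $T-\tau_i-1$ jobs by slot $\tau_i+1$. Thus $i(T-\tau_i-1)\le(\Lambda+k)(\tau_i+1)$, and
$$\tau_i+1\ge\frac{iT}{\Lambda+k+M}.$$
This also holds when $\tau_i=T$. All jobs of an edge dispatcher are completed up to the earlier closing slot of its two servers. Each uses a unit of service and earns nothing. Therefore
$$\ell^*\ge\frac{\chi T}{\Lambda+k+M}-k .$$

*Upper bound on $\ell^*$.* Take an optimal numbering, and divide time into blocks of $\lceil T/(\Lambda-M)\rceil$ slots. In every slot, the last dispatcher sends one job to each server, so no service is wasted. It sends its other jobs to server $i$ during block $i\le M$, and anywhere afterwards. Server $i$ has received at least $T$ jobs by the end of block $i$, so it completes none that arrive later. Each edge dispatcher always uses its lower-numbered endpoint. Hence
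$$\ell^*\le\chi\Big(\frac{T}{\Lambda-M}+1\Big).$$

With the chosen $\Lambda$ and $T$, the two bounds give $|\Lambda\ell^*/T-\chi|\le1/5$. So $U^*$ determines $\chi$, which proves the first statement.

Now suppose a policy as in the second statement exists. For a polynomially large $T$, its regret is at most $T/(20\Lambda)$. By Markov's inequality, a simulated run has shortfall at most $T/(5\Lambda)$ with probability at least $3/4$. On that event, rounding $\Lambda(MT-v\cdot x)/T$ to the nearest integer returns $\chi$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
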